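\documentclass[amsmath,amssymb,twocolumn,notitlepage,pra]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem*{formalone}{Theorem 1}
\newtheorem*{formaltwo}{Theorem 2}
\newcommand{\bt}{\bm\theta}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UCB}{\mathrm{UCB}}

\begin{document}
\title{Bayesian Trainability of Quantum Optimization Algorithms from the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Song, Wu, Qin, Wen, Wang and Gao model the objective function of the $n$-qubit Quantum Approximate Optimization Algorithm (QAOA) as a sample of a Mat\'ern Gaussian process. Their main theorem states that Bayesian optimization then reaches a constant error $\epsilon$ in ${\rm poly}(n^{1/\epsilon^2})$ steps if the circuit depth is $\tilde{\mathcal{O}}(\sqrt{\log n})$. Their argument relies on a spectral bound for the maximal information gain. We give a short proof that uses only the Gaussian tail bound, the variance of an average, and the pigeonhole principle: some small cube of parameters is queried many times, and the last query in that cube is nearly optimal. The proof keeps their algorithm and its scaling parameters, does not need their 1-design assumption, and covers the larger depth $\mathcal{O}(\log n/\log\log n)$. It also gives their theorem on circuits with local Pauli noise, for a wider range of noise strengths.
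\end{abstract}

\maketitle

\section{Introduction}
The Quantum Approximate Optimization Algorithm (QAOA)~\cite{farhi} prepares a trial state with a circuit of $p$ layers, whose $2p$ angles are tuned by a classical optimizer. The function being optimized is non-convex, and every evaluation is costly and carries shot noise. Bayesian Optimization (BO) is a natural optimizer in this situation and has been tested on QAOA numerically~\cite{tibaldi}.

Song \emph{et al.}~\cite{song} asked up to what depth BO can train an $n$-qubit circuit in polynomially many steps. They treat the objective as a sample of a Gaussian process with Mat\'ern covariance. Their main theorem gives depth $\tilde{\mathcal{O}}(\sqrt{\log n})$ for noiseless circuits, and a companion theorem gives depth $\mathcal{O}(\log n/\log(1/q))$ under Pauli noise of strength $q$. Following Srinivas \emph{et al.}~\cite{srinivas}, they bound the error of the best query by the average error of all queries, the average by a sum of posterior variances, and that sum by the information gain. The information gain is then bounded by citing Ref.~\cite{vakili}, which rests on the Mercer expansion of the kernel and the decay of its eigenvalues.

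The theorem, however, asks for only \emph{one} good query, and we find one by counting. Cut the parameter domain into at most $\sqrt T$ equal cubes, where $T$ is the number of steps. In the second half of the run, some cube is queried at least $\sqrt T/2$ times. At the last of these visits the average of the earlier observations in the cube already predicts the objective well, so the posterior variance is small. A point of small posterior variance that maximizes the upper confidence bound is nearly optimal. The same cubes also reduce the continuous domain to a finite one. This argument needs no entropy, eigenvalues or derivative estimates, and its constants do not depend on $p$. Its individual tools are known and are credited in Section~\ref{sec:discussion}.

Sections~\ref{sec:qaoa} and~\ref{sec:bo} fix the notation and the model. Sections~\ref{sec:noiseless} and~\ref{sec:noisy} state the results for noiseless and noisy circuits, and Section~\ref{sec:discussion} compares the proof with earlier ones. The appendices contain the formal statements and complete proofs. All logarithms are natural.

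\section{Quantum Approximate Optimization Algorithm}\label{sec:qaoa}
Let $H_1$ be a diagonal $n$-qubit Hamiltonian encoding the problem, let $H_2=\sum_{i=1}^n\sigma_i^x$, and let $\rho=(|+\rangle\langle+|)^{\otimes n}$. For an integer $p\geq1$ and $\bt\in\D=[0,2\pi]^{2p}$, the circuit and its objective are
\begin{align}
U(\bt)&=\prod_{j=1}^p e^{-i\theta_{j,2}H_2}e^{-i\theta_{j,1}H_1},\\
f(\bt)&=\mathrm{Tr}\left[H_1U(\bt)\rho U^\dagger(\bt)\right].
\end{align}
We write $\bt^*$ for a maximizer of $f$ on $\D$. As in Ref.~\cite{song}, $p$ is called both the depth and the parameter dimension.

\section{Bayesian Optimization of QAOA}\label{sec:bo}
\subsection{Gaussian Process}
We work in the statistical model of Song \emph{et al.}, set out in Section~III and Remarks~1 and~2 of their paper.

\begin{assumption}[\cite{song}]\label{as:gp}
The objective $f$ is a continuous sample of the centered Gaussian process on $\D$ with the Mat\'ern covariance $k$ of Eq.~\eqref{eq:matern}, whose smoothness $\nu>0$ and length scale $l>0$ are fixed. A query at $\bt_t$ returns $y_t=f(\bt_t)+\xi_t$. The errors $\xi_t\sim N(0,1/(4M))$ are independent of one another and of $f$, where $M\geq1$ is the number of measurements.
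\end{assumption}

All probabilities below refer to this model. Let $\mathcal S_{t-1}$ be the data available before step $t$, including any initial observations at independently drawn points. Given $\mathcal S_{t-1}$, the value $f(\bt)$ is Gaussian with mean and variance~\cite{rasmussen,srinivas}
\begin{equation}\label{eq:posterior}
\begin{split}
\mu_{t-1}(\bt)&=\bm k(\bt)^{\mathsf T}\left(\bm K+\tfrac{1}{4M}\bm I\right)^{-1}\bm y,\\
\sigma^2_{t-1}(\bt)&=1-\bm k(\bt)^{\mathsf T}\left(\bm K+\tfrac{1}{4M}\bm I\right)^{-1}\bm k(\bt).
\end{split}
\end{equation}
Here $\bm y$ lists the observations, $\bm K$ is the prior covariance matrix at their locations, and $\bm k(\bt)$ lists the covariances between those locations and $\bt$. The formulas remain valid for adaptive queries, because each query is a function of the preceding data.

\subsection{Acquisition Function}
The algorithm is Algorithm~1 of Ref.~\cite{song}. Given predefined, nonrandom scaling parameters $\eta_t$, at step $t=1,\dots,T$ it queries a point $\bt_t\in\D$ that maximizes
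\begin{equation}
\UCB_t(\bt)=\mu_{t-1}(\bt)+\sqrt{\eta_t}\,\sigma_{t-1}(\bt).
\end{equation}
Ties are broken by a fixed measurable rule. If the formula for $\eta_t$ is negative at an early step, we read it as zero. This convention plays no role, since the proof uses the selection rule only for $t>T/2$.

\section{Main Results I: Trainability of the Noiseless QAOA Circuit}\label{sec:noiseless}
The optimization error, as defined in Eq.~(12) of Ref.~\cite{song}, is
\begin{equation}\label{eq:error}
r_T=f(\bt^*)-\max_{1\leq t\leq T}f(\bt_t).
\end{equation}

\subsection{Continuity Property of the Objective Function}
The proof uses just one property of the Mat\'ern covariance. Throughout, $\alpha=\min\{1,\nu/2\}$.

\begin{lemma}\label{lem:cont}
Under Assumption~\ref{as:gp} there is a constant $A\geq1$, depending only on $\nu$ and $l$, such that
\begin{equation}
\E\left[(f(\bt)-f(\bt'))^2\right]\leq A^2p\,h^{2\alpha}
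\end{equation}
whenever $\Vert\bt-\bt'\Vert_\infty\leq2\pi h$.
\end{lemma}

This follows from the inequality $1-e^{-x}\leq x^\alpha$; see Appendix~\ref{app:cont}.

\subsection{Effective Parameter Dimension of the Noiseless Circuit}
\begin{theorem}[Informal]\label{thm:one}
Let $\epsilon$ and $\delta$ be constants. Under Assumption~\ref{as:gp}, run BO for $T={\rm poly}(n^{1/\epsilon^2})$ steps with the scaling parameters that Ref.~\cite{song} prescribes for noiseless circuits. If
\begin{equation}
p\leq\mathcal O(\log n/\log\log n),
\end{equation}
and in particular if $p\leq\tilde{\mathcal O}(\sqrt{\log n})$, then $r_T\leq\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}[Proof Sketch]
Divide each axis into $K=\lfloor T^{1/(4p)}\rfloor$ equal parts and put $w=A\sqrt p\,K^{-\alpha}$. Within each cube, $f$ varies by $\mathcal O(w\sqrt{\log T})$ with high probability. Take the cube queried most often in the second half of the run. At its last query the posterior standard deviation is at most $\sqrt2\,w$. Comparing this query with the center of the cube containing $\bt^*$ gives
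\begin{equation}\label{eq:rate}
r_T=\mathcal O\left(p\sqrt{\log T}\;T^{-\alpha/(4p)}\right),
\end{equation}
with a constant independent of $p$. The right side tends to zero when $p\leq\alpha\log T/(8\log\log T)$. Appendix~\ref{app:one} gives the formal statement and the full proof.
\end{proof}

Song \emph{et al.} also assume that one slice of each circuit block forms a local 1-design. Theorem~\ref{thm:one} holds with or without this assumption.

\section{Main Results II: Trainability of the Noisy QAOA Circuit}\label{sec:noisy}
The second setting of Ref.~\cite{song} is Maximum Cut on a $d$-regular graph with $n$ vertices and edge set $E$, for constant $d$. Here $H_1=\frac12\sum_{\{i,j\}\in E}(\mathbb I-\sigma_i^z\sigma_j^z)$. After each block of the circuit, every qubit passes through a Pauli channel whose largest non-identity probability is $q$. If $\mathcal U_q(\bt)$ denotes the resulting channel, the objective is
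\begin{equation}
\tilde f_q(\bt)=\mathrm{Tr}\left[H_1\,\mathcal U_q(\bt)(\rho)\right].
\end{equation}
The error $\tilde r_T$ is defined by Eq.~\eqref{eq:error} with $\tilde f_q$ in place of $f$. Song \emph{et al.} model $\tilde f_q$ by the same Gaussian process, so Lemma~\ref{lem:cont} applies as it stands. Only the scaling parameters change.

\begin{theorem}[Informal]\label{thm:two}
Let $\epsilon$ and $\delta$ be constants, and let $\tilde f_q$ satisfy Assumption~\ref{as:gp}. Run BO for $T={\rm poly}(n^{1/\epsilon^2})$ steps with the scaling parameters that Ref.~\cite{song} prescribes for noisy circuits. If $0<q\leq1/\log n$ and
\begin{equation}
p\leq\mathcal O(\log n/\log(1/q)),
\end{equation}
then $\tilde r_T\leq\epsilon$ with probability at least $1-\delta$.
\end{theorem}

This contains the range $1/{\rm poly}(n)\leq q\leq n^{-1/\sqrt{\log n}}$ of Ref.~\cite{song}, because $e^{-\sqrt{\log n}}\leq1/\log n$. The proof is in Appendix~\ref{app:two}.

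\section{Discussion}\label{sec:discussion}
Earlier analyses of BO that bear on these theorems are of two kinds:
\begin{enumerate}
\item Bounds through the information gain~\cite{song,srinivas,vakili,iwazaki,zheng}.
\item Bounds through coverings of the domain and distances between queries~\cite{shekhar,lederer,bull,vakilifree,grunewalder}.
\end{enumerate}

From the first kind we keep the confidence intervals and the comparison of upper confidence bounds, both due to Srinivas \emph{et al.}~\cite{srinivas}. A pigeonhole argument replaces the summation over steps, the entropy identity and the spectral estimate. Besides shortening the proof, this avoids two difficulties. The estimate of Ref.~\cite{vakili} assumes uniformly bounded eigenfunctions, a property which, as Janz, Akhavan and Tsybakov point out~\cite{janz}, is not established there for Mat\'ern kernels. Its constants may also depend on the dimension, which here grows with $n$. The sharper regret bounds of Iwazaki~\cite{iwazaki} and Zheng~\cite{zheng} add a localization argument to the information gain analysis, and they too are stated in fixed dimension.

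Our proof also bypasses two steps of Ref.~\cite{song} that would need further justification. Their Lemma~3 bounds a derivative on all of $\D$ by Chebyshev's inequality, which controls it only at a random point. Their last step treats a factor of order $\log n$ as a constant. We take the continuity we need from the prior, and we keep every logarithm.

The closest work of the second kind is that of Shekhar and Javidi~\cite{shekhar}. They use nested partitions, bounds on the variation of $f$ in a cell, and a bound on the posterior variance in terms of the number of nearby samples, in order to analyze a different, tree-based algorithm. Lederer, Umlauft and Hirche~\cite{lederer} generalize that variance bound, and repeated visits to a cell also appear in Ref.~\cite{zheng}. For exact observations, Bull~\cite{bull} and Vakili~\cite{vakilifree} exploit the fact that queries must eventually come close to one another. Our bound on the variation in a cube is the classical chaining argument of Kolmogorov and Dudley, used for Gaussian process bandits in Refs.~\cite{grunewalder,contal}. What we add is that one crowded cube suffices for the unmodified algorithm with noisy observations, uniformly in the dimension.

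The scope of the theorems is the same as in Ref.~\cite{song}. They are statements about the Gaussian model, not guarantees for every fixed Hamiltonian. They count queries, not the cost of maximizing $\UCB_t$. For fixed $p$, the rate in Eq.~\eqref{eq:rate} is slower than the intermediate rate in Lemma~11 of Ref.~\cite{song}, but neither theorem needs the faster rate.

\section{Conclusion}
Both trainability theorems of Song \emph{et al.} follow from a mean-square continuity estimate and the pigeonhole principle. In the noiseless case the argument reaches depth $\mathcal O(\log n/\log\log n)$. It also identifies a nearly optimal query from the query locations alone, so that this query can be returned without knowing the true values of $f$. We have not determined whether the depth bound is optimal.

\clearpage
\onecolumngrid
\appendix

\section{Related Definitions}
\subsection{Mat\'ern Covariance Function}
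Let $z=\sqrt{2\nu}\,\Vert\bt-\bt'\Vert_2/l$, and let $B_\nu$ be the modified Bessel function of the second kind. The Mat\'ern covariance is
\begin{equation}\label{eq:matern}
k(\bt,\bt')=\frac{z^\nu B_\nu(z)}{2^{\nu-1}\Gamma(\nu)}=\frac1{\Gamma(\nu)}\int_0^\infty s^{\nu-1}e^{-s}\,e^{-z^2/(4s)}\,ds,
\end{equation}
with $k(\bt,\bt)=1$. The second equality is the standard integral representation of $B_\nu$~\cite{dlmf}.

\subsection{Gaussian Tail Bound}
If $Z$ is a centered Gaussian variable with standard deviation at most $s$, then
\begin{equation}\label{eq:tail}
\Pr\{|Z|>us\}\leq e^{-u^2/2}\qquad\text{for all }u\geq0.
\end{equation}

\section{Proof of Lemma~\ref{lem:cont}}\label{app:cont}
\begin{proof}
For $x\geq0$ we have $1-e^{-x}\leq\min\{1,x\}\leq x^\alpha$. Since $\alpha<\nu$, Eq.~\eqref{eq:matern} gives
\begin{equation}
\E\left[(f(\bt)-f(\bt'))^2\right]=2\left(1-k(\bt,\bt')\right)\leq\frac{2\Gamma(\nu-\alpha)}{\Gamma(\nu)}\left(\frac{z^2}{4}\right)^{\alpha}.
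\end{equation}
There are $2p$ coordinates, so $z^2/4\leq(4\pi^2\nu/l^2)\,p\,h^2$. As $p^\alpha\leq p$, the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}
\begin{formalone}[Formal]
For every $b\geq1$ there is a constant $c=c(\nu,l,b)$ with the following property. Let $n\geq16$, $\epsilon>0$, $n^{-b}\leq\delta<1$ and $n^{-b}\leq V\leq n^b$. Under Assumption~\ref{as:gp}, run BO for $T\geq\max\{n^c,e^{c/\epsilon^2}\}$ steps with
\begin{equation}\label{eq:eta1}
\eta_t=2\log\left(\frac{2\pi^2t^2}{3\delta}\right)+4p\log\left(8\pi pt^2\sqrt{V/\delta}\right).
\end{equation}
If $p\leq b\log n/\log\log n$, then $r_T\leq\epsilon$ with probability at least $1-\delta$.
\end{formalone}

\begin{remark}
This contains the formal theorem in Appendix~C of Ref.~\cite{song}. Their scaling parameter is Eq.~\eqref{eq:eta1}, where the predefined number $V$ is the gradient variance $\mathbb V_{\bt}[\partial_af(\bt)]$, which they take to be $1/{\rm poly}(n)$. A suitable constant $b$ admits every such $V$, every constant $\delta$, and every $p\leq\sqrt{\log n}\,(\log\log n)^{\mathcal O(1)}$. We may assume $\epsilon\leq1$, and then $T=\lceil n^{c/\epsilon^2}\rceil$ is admissible.
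\end{remark}

\subsection{Outline of the Proof Procedure}
Lemma~\ref{lem:main} is the whole probabilistic argument. Lemma~\ref{lem:schedule} substitutes scaling parameters of the form used in both theorems. It then remains to choose $c$. We call a step $t$ \emph{late} if $T/2<t\leq T$.

\subsection{Proof Details}
\begin{lemma}\label{lem:main}
Let $\delta\in(0,1)$, $\beta=2\log(T^2/\delta)$ and $K=\lfloor T^{1/(4p)}\rfloor$. Suppose that Assumption~\ref{as:gp} holds, that $K^\alpha\geq2$, and that $\beta\leq\eta_t\leq\bar\eta$ at all late steps. Then, with probability at least $1-\delta$,
\begin{equation}
r_T\leq7w\sqrt{\bar\eta},\qquad\text{where }w=A\sqrt p\,K^{-\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
Partition $\D$ into $N=K^{2p}\leq\sqrt T$ cubes of side $2\pi/K$, which we call cells. Let $[\bt]$ be the center of the cell containing $\bt$. Note that $T\geq K^4\geq16$ and $T^{-1/2}\leq K^{-2}\leq w^2$.

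\medskip
\emph{Step 1: some late query has small posterior variance.}
Suppose that $m\geq1$ of the points queried before step $t$ lie in the same cell as $\bt$. We claim that
\begin{equation}\label{eq:average}
\sigma_{t-1}^2(\bt)\leq w^2+\frac1{4Mm}.
\end{equation}
By Eq.~\eqref{eq:posterior}, the left side is a function of $\bt$ and the query locations alone, so it suffices to prove the claim when these are nonrandom. In that case $\sigma_{t-1}^2(\bt)$ is the least mean squared error of any predictor of $f(\bt)$ from the observations. The average of the $m$ observations in the cell is one such predictor, and its error is
\begin{equation*}
\frac1m\sum_i\left(f(\bt_i)-f(\bt)\right)+\frac1m\sum_i\xi_i.
\end{equation*}
The two terms are independent and centered. The first has variance at most $w^2$, by Lemma~\ref{lem:cont} and the triangle inequality in $L^2$. The second has variance $1/(4Mm)$. This proves Eq.~\eqref{eq:average}.

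There are at least $T/2$ late steps and at most $\sqrt T$ cells, so some cell receives at least $\sqrt T/2$ late queries. Let $\tau$ be the step of the last one. Then Eq.~\eqref{eq:average} applies with $m\geq\sqrt T/2-1\geq\sqrt T/4$, and in every run
\begin{equation}\label{eq:variance}
\sigma_{\tau-1}^2(\bt_\tau)\leq w^2+T^{-1/2}\leq2w^2.
\end{equation}

\emph{Step 2: $f$ varies little within a cell.}
We show that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:oscillation}
|f(\bt)-f([\bt])|\leq4w\sqrt\beta\qquad\text{for all }\bt\in\D.
\end{equation}
Repeat the subdivision, so that level $j\geq1$ consists of $N^j$ cubes of side $2\pi K^{-j}$. Let $[\bt]_j$ be the center of the level-$j$ cube containing $\bt$; thus $[\bt]_1=[\bt]$. A cube determines its parent, so as $\bt$ ranges over $\D$ there are at most $N^{j+1}\leq T^j$ different increments $f([\bt]_{j+1})-f([\bt]_j)$. By Lemma~\ref{lem:cont}, each has standard deviation at most $A\sqrt p\,K^{-\alpha j}\leq2^{1-j}w$. By Eq.~\eqref{eq:tail}, its absolute value exceeds $j2^{1-j}w\sqrt\beta$ with probability at most $e^{-j^2\beta/2}\leq(\delta/T^2)^j$. The probability that this happens for some increment at some level is at most $\sum_{j\geq1}(\delta/T)^j\leq\delta/2$. Otherwise Eq.~\eqref{eq:oscillation} holds, because the increments sum to $f(\bt)-f([\bt])$ by continuity and $\sum_{j\geq1}j2^{1-j}=4$.

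\medskip
\emph{Step 3: the query $\bt_\tau$ is nearly optimal.}
Fix a late step $t$ and condition on $\mathcal S_{t-1}$, which determines $\bt_t$. If $\bt$ is a given cell center or the point $\bt_t$, then by Eq.~\eqref{eq:tail} the inequality
\begin{equation}\label{eq:confidence}
|f(\bt)-\mu_{t-1}(\bt)|\leq\sqrt{\eta_t}\,\sigma_{t-1}(\bt)
\end{equation}
fails with probability at most $e^{-\beta/2}=\delta/T^2$. Over all late steps there are at most $T(N+1)\leq T^2/2$ such inequalities. Hence, with probability at least $1-\delta$, all of them hold together with Eq.~\eqref{eq:oscillation}. On this event they hold in particular at $t=\tau$, and the choice of $\bt_\tau$ gives
\begin{equation}
f(\bt^*)-4w\sqrt\beta\;\leq\;f([\bt^*])\;\leq\;\UCB_\tau([\bt^*])\;\leq\;\UCB_\tau(\bt_\tau)\;\leq\;f(\bt_\tau)+2\sqrt{\eta_\tau}\,\sigma_{\tau-1}(\bt_\tau).
\end{equation}
By Eq.~\eqref{eq:variance}, $r_T\leq f(\bt^*)-f(\bt_\tau)\leq(4+2\sqrt2)\,w\sqrt{\bar\eta}\leq7w\sqrt{\bar\eta}$.
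\end{proof}

\begin{lemma}\label{lem:schedule}
Let $\eta_t=2\log(\kappa t^2/\delta)+4p\log(\Lambda t^2)$, where $\delta\in(0,1)$, $1\leq\kappa\leq7$ and $\Lambda>0$. Suppose that Assumption~\ref{as:gp} holds and that
\begin{equation}\label{eq:conditions}
T\geq\max\{16,\,1/\delta,\,\Lambda,\,1/\Lambda\},\qquad p\leq\frac{\alpha\log T}{8\log\log T}.
\end{equation}
Then $r_T\leq8A/\sqrt{\log T}$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
At a late step, $T^2/(4\delta)\leq\kappa t^2/\delta\leq T^4$ and $4\leq\Lambda t^2\leq T^3$. Therefore $\beta\leq\eta_t\leq20p\log T$. The bound on $p$ gives $K^\alpha\geq\frac12T^{\alpha/(4p)}\geq\frac12(\log T)^2\geq2$. It also gives $p\leq\frac18\log T$, since $\log\log T\geq1$. By Lemma~\ref{lem:main}, with probability at least $1-\delta$,
\begin{equation*}
r_T\leq\frac{14A\,p\sqrt{20\log T}}{(\log T)^2}\leq\frac{8A}{\sqrt{\log T}}.\qedhere
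\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Choose $c$ so large that
\begin{equation}\label{eq:c}
c\geq4b,\qquad\alpha c\geq8b(1+\log c),\qquad c\geq64A^2.
\end{equation}
Eq.~\eqref{eq:eta1} has the form required by Lemma~\ref{lem:schedule}, with $\kappa=2\pi^2/3$ and $\Lambda=8\pi p\sqrt{V/\delta}$. Since $8\pi\leq n^2$ and $p\leq b\log n\leq n^b$, we have $n^{-b}\leq\Lambda\leq n^{4b}$. Thus $T\geq n^c$ satisfies the first condition in Eq.~\eqref{eq:conditions}. The function $x/\log x$ increases for $x\geq e$, and $\log\log n\geq1$, so
\begin{equation}\label{eq:depth}
\frac{\alpha\log T}{8\log\log T}\geq\frac{\alpha c\log n}{8(1+\log c)\log\log n}\geq\frac{b\log n}{\log\log n}\geq p.
\end{equation}
This is the second condition. Finally $\log T\geq c/\epsilon^2$, so Lemma~\ref{lem:schedule} gives $r_T\leq8A\epsilon/\sqrt c\leq\epsilon$ with probability at least $1-\delta$.
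\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}
\begin{formaltwo}[Formal]
For every $b\geq1$ and every degree $d\geq1$ there is a constant $c=c(\nu,l,b,d)$ with the following property. Consider Maximum Cut on a $d$-regular graph with $n\geq16$ vertices. Let $\epsilon>0$, $n^{-b}\leq\delta<1$ and $0<q\leq1/\log n$, and let $\tilde f_q$ satisfy Assumption~\ref{as:gp}. Run BO for $T\geq\max\{n^c,e^{c/\epsilon^2}\}$ steps with
\begin{equation}
\eta_t=2\log\left(\frac{\pi^2t^2}{3\delta}\right)+4p\log\left(4\pi pt^2d^3n^{7/2}q^{(d+1)p}\right).
\end{equation}
If $p\leq b\log n/\log(1/q)$, then $\tilde r_T\leq\epsilon$ with probability at least $1-\delta$.
\end{formaltwo}

\begin{proof}
Choose $c\geq b(d+1)+8$ satisfying Eq.~\eqref{eq:c}. We apply Lemma~\ref{lem:schedule} to $\tilde f_q$ with $\kappa=\pi^2/3$ and $\Lambda=4\pi pd^3n^{7/2}q^{(d+1)p}$. Since $\log(1/q)\geq\log\log n$, we have $p\leq b\log n/\log\log n$, so Eq.~\eqref{eq:depth} holds. From $n^{-b}\leq q^p\leq1$, $p\leq n^b$, $d<n$ and $4\pi\leq n$ we get $n^{-b(d+1)}\leq\Lambda\leq n^{b+8}$. Both conditions in Eq.~\eqref{eq:conditions} are therefore met, and $\tilde r_T\leq8A/\sqrt{\log T}\leq\epsilon$ with probability at least $1-\delta$.
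\end{proof}

\end{document}
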